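# One data set for every norm in multi-group mean estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In active multi-group mean estimation, an analyst divides a budget among $G$ groups with unknown variances, so as to minimize the $p$-norm of the variances of the sample means. The parameter $p$ expresses a notion of fairness, and the Variance-UCB algorithm of Aznag, Cummings, and Elmachtoub needs it before sampling begins. We ask how much data it takes to run this algorithm for every $p\in[1,\infty]$ at once, when the runs share their samples.

The answer is $\sqrt{\frac{\log 2}{2\pi}\log G}+O(1)$ times the budget of one run. This bound is tight, and it holds on every sample path for any non-increasing confidence bounds. For all symmetric norms, the factor is $(3-2\sqrt2)\log G+O(1)$. As the confidence bounds converge, the resulting policy comes within a factor $2$, on every instance, of the best simultaneous guarantee available with known variances. Policies that score each group separately, as Variance-UCB does, lose a factor $\Omega(G^{1/4})$ in the worst case.

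## 1. Introduction

A survey or a clinical trial is run once and then read by many people. One reader cares about total accuracy, another about the worst-estimated group, and a third about the worst tenth of the groups. The analyst who collects the data may not know which standard will be applied.

Aznag et al. (2025) model this standard by a norm. After $T$ adaptively chosen observations, $n_{g,T}$ of which come from group $g$, the loss is
$$R_p(\boldsymbol n_T;\boldsymbol\sigma)=\big\|(\sigma_g^2/n_{g,T})_{g\in[G]}\big\|_p .$$
Their algorithm, Variance-UCB, samples the group with the largest value of $\mathsf{UCB}_g^{2p/(p+1)}/n_g$, where $\mathsf{UCB}_g$ is an upper confidence bound on $\sigma_g$.

Its normalized regret vanishes for the chosen $p$, but the cost of choosing the wrong $p$ does not. Suppose that one group has variance $1$ and the others have variance $1/G$. Then the optimal allocation for $p=1$ is about $\sqrt G/2$ times worse than optimal for $p=\infty$.

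The analyst could avoid the choice by running the algorithm for all $p$ and reusing observations across runs. There is a continuum of runs, and two of them can have almost disjoint allocations. *How many distinct observations do they use in total?*

### 1.1. Our contributions

- **The cost of running Variance-UCB for every $p$.** We determine this cost up to an additive constant in the budget factor (Theorems 4.1 and 4.2). No assumption on the data is needed. Apart from $G$ extra samples, twice the budget suffices for $G\le320$, and three times the budget suffices for $G\le10^{10}$.

- **All symmetric norms.** We give an equally precise answer for this larger class. It is strictly harder than the class of $p$-norms (Table 1).

- **Near-optimality on every instance.** The shared runs form a policy that is simultaneously within a factor of about $S(\boldsymbol\sigma)$ of every optimum, for an explicit quantity $S(\boldsymbol\sigma)$ (Theorem 4.3). No policy achieves $S(\boldsymbol\sigma)/2$, even with known variances (Theorem 4.4), and the constant $2$ is sharp.

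- **Separate scores do not suffice.** Any policy that ranks each group by an index of its own data loses a factor $\Omega(G^{1/4})$ for $p=1$ or $p=\infty$ (Theorem 4.5).

| Norms served | Ratio implied by earlier work (known variances) | Our budget factor (unknown variances) | Worst-case ratio of any policy |
|---|---|---|---|
| All $p$-norms | $O(\log G)$ | $\sqrt{\frac{\log2}{2\pi}\log G}+O(1)$ | $\ge0.298\sqrt{\log G}$ for large $G$ |
| All symmetric norms | $O(\log G)$ | $(3-2\sqrt2)\log G+O(1)$ | $\ge0.085\log G$ |

**Table 1. Summary of bounds.** The leading constants in the third column are $0.3321\ldots$ and $0.1715\ldots$.

### 1.2. Related work

The problem with $p=\infty$ is due to Antos et al. (2008) and Carpentier et al. (2011). Aznag et al. (2025) treat general $p$ and general confidence bounds. Wei et al. (2025) give exploration-free algorithms, and Aznag et al. (2026) prove local minimax lower bounds for $p=\infty$. These works all fix the norm in advance.

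With known variances, compromise between criteria is a classical concern. Examples are the power allocations of Bankier (1988) and the criterion-robust designs of Kiefer (1975) and Harman (2004).

The closest quantitative results that we know concern simultaneous optimization. In dimension $G$, some set of $O(\log G)$ solutions contains a near-optimum for every top-$k$ norm (Goel and Meyerson 2006), and likewise for every $p$-norm (Golovin et al. 2008); see Gupta et al. (2023). A single solution that is good for all top-$k$ norms is good for all symmetric norms. Averaging these solutions therefore gives the second column of Table 1. For $p$-norms, we improve that bound quadratically while also learning the variances.

Several of our tools have earlier sources. The quantity $S(\boldsymbol\sigma)$ is the Shtarkov (1987) sum of the optimal allocations, viewed as distributions on $[G]$. Such sums are well understood for a fixed exponential family and many observations (Rissanen 1996, Grünwald and Harremoës 2009). We need their extreme value over families on $G$ points with a single observation. Our simpler bound on this value resembles the square-root bounds for cooling schedules of Štefankovič et al. (2009). The sharp bound uses an energy estimate from potential theory. Inequality (6.1) is the usual last-pull argument, as in Carpentier et al. (2011) and Aznag et al. (2025).

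### 1.3. Organization of the paper and notation

Sections 2 and 3 give the model and the algorithm. Section 4 states the results, and Section 5 specializes them to two families of distributions. Section 6 contains the main proofs, and Section 7 concludes. The remaining proofs are in the appendices.

Vectors are bold, and operations on them are coordinate-wise. We write $\Delta_G$ for the probability simplex. Logarithms are natural, $1/0=\infty$, and $1/\infty=0$.

## 2. Problem formulation

There are $G\ge2$ groups. Group $g$ supplies an independent stream of i.i.d. observations from an unknown distribution $\mathcal D_g$ in a known class $\mathcal H$, with variance $\sigma_g^2\in(0,\infty)$. At each of $T\ge G$ steps, a policy $\boldsymbol\pi$ chooses a group and receives the next observation in its stream. Following Aznag et al. (2025), we measure the accuracy for group $g$ by $\sigma_g^2/n_{g,T}$.

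A norm on $\mathbb R^G$ is *symmetric* if it is invariant under permutations and sign changes. Such norms are monotone on $\mathbb R_+^G$. For a symmetric norm, the suboptimality of an allocation $\boldsymbol x\in\Delta_G$ is
$$\rho(\boldsymbol x)=\frac{\|\boldsymbol\sigma^2/\boldsymbol x\|}{\min_{\boldsymbol x'\in\Delta_G}\|\boldsymbol\sigma^2/\boldsymbol x'\|}.$$
We write $\rho_p$ for the $p$-norm. The normalized regret of Aznag et al. (2025) is then $\mathrm{Regret}_{p,T}=\mathbb E\rho_p(\boldsymbol n_T/T)-1$.

A *rule* is a function $f:(0,\infty)\to(0,\infty)$ such that
$$r\le f(rs)/f(s)\le r^2\qquad\text{for all }r\ge1,\ s>0. \tag{2.1}$$
Every rule is an increasing bijection, and we set $f(\infty)=\infty$. A rule defines the allocation $\lambda^f_g=f(\sigma_g)/\sum_hf(\sigma_h)$. We use two families:
$$\mathsf{Lp}=\{s\mapsto s^{2p/(p+1)}:p\in[1,\infty]\},\qquad \mathsf{Sym}=\{s\mapsto s\min(s,z):z>0\}.$$
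We associate the $p$-norms with $\mathsf{Lp}$, and all symmetric norms with $\mathsf{Sym}$. Throughout, $\mathcal F$ denotes either family. With suprema taken over its norms, define
$$\mathrm{Ratio}_{\mathcal F,T}(\boldsymbol\pi,\boldsymbol{\mathcal D})=\sup_{\|\cdot\|}\mathbb E\,\rho(\boldsymbol n_T/T),\qquad \Gamma_{\mathcal F}(\boldsymbol\sigma)=\inf_{\boldsymbol x\in\Delta_G}\sup_{\|\cdot\|}\rho(\boldsymbol x).$$
Thus $\mathrm{Ratio}_{\mathsf{Lp},T}=1+\sup_p\mathrm{Regret}_{p,T}$. Each $\rho$ is convex, so by Jensen's inequality every policy has ratio at least $\Gamma_{\mathcal F}(\boldsymbol\sigma)$, even if it knows $\boldsymbol\sigma$.

**Lemma 2.1 (Optimal allocations).**

*(a) Every symmetric norm has a unique optimal allocation $\boldsymbol\lambda$, and for all $\boldsymbol x\in\Delta_G$,*
$$\sum_g\frac{\lambda_g^2}{x_g}\le\rho(\boldsymbol x)\le\max_g\frac{\lambda_g}{x_g}. \tag{2.2}$$
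*Moreover, $\lambda_g\le\lambda_g^f$ for the rule $f(s)=s\min(s,\sigma_g)$.*

*(b) For every rule $f$, the allocation $\boldsymbol\lambda^f$ is optimal for some symmetric norm.*

*(c) For the $p$-norm, $\lambda_g\propto\sigma_g^{2p/(p+1)}$ and $\rho_p(\boldsymbol x)=\|\boldsymbol\lambda^{1+1/p}/\boldsymbol x\|_p$.*

Part (c) is from Aznag et al. (2025, Lemma 2.1 and Appendix A). We prove (a) and (b) in Appendix A.

## 3. Envelope-UCB algorithm

**Definition 3.1 (Monotone UCB-procedure).** A monotone UCB-procedure computes a value $U_g(j)\in(0,\infty]$ from the first $j\ge1$ observations of group $g$, and this value is non-increasing in $j$.

Any sequence of confidence bounds can be made monotone by taking its running minimum. If all the bounds are valid, they remain valid and can only become tighter.

For a rule $f$, define the index $I^f_g(j)=f(U_g(j))/j$, with $I^f_g(0)=\infty$. *Run $f$* repeatedly reads the next observation of the group with the largest index. Ties go to the smaller count, and then to the smaller label. For $f\in\mathsf{Lp}$, this is Variance-UCB.

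All runs read the same streams. Let $n^f_{g,t}$ be the count of group $g$ after $t$ steps of run $f$. Together, the runs have used
$$N_{g,t}=\max_{f\in\mathcal F}n^f_{g,t}$$
observations of group $g$.

### 3.1. The algorithm

> **Algorithm 1: Envelope-UCB$(\mathcal F,T,U)$**
>
> For rounds $t=1,2,\ldots$:
> 1. Each run $f\in\mathcal F$ selects its next group, using only the observations that it has read.
> 2. For each group, if some run requests an observation that is not yet stored, draw and store it. Stop as soon as $T$ observations are stored.
> 3. Each run reads its requested observation.
>
> **Output:** the mean of the stored observations of each group.

Only finitely many runs need to be tracked. In both families, $f(s)/f(s')$ is monotone in the parameter $p$ or $z$, so the comparison between two indices changes at most once as the parameter varies. At most $T+G$ pairs $(g,j)$ are examined. The parameter range therefore splits into $O(T^2)$ intervals on which the runs coincide.

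## 4. Regret analysis for Envelope-UCB

### 4.1. Envelope and effective budget

**Definition 4.1 (Envelope).** Let $\Lambda_g(\boldsymbol\sigma)=\max_{f\in\mathcal F}\lambda_g^f$ and $S_{\mathcal F}(\boldsymbol\sigma)=\sum_g\Lambda_g(\boldsymbol\sigma)$. Let $S^*_{\mathcal F}(G)$ be the supremum of $S_{\mathcal F}$ over positive vectors with at most $G$ coordinates.

Adding groups of vanishing variance shows that vectors with exactly $G$ coordinates give the same supremum. By Lemma 2.1, $\Lambda_g$ is the largest share that any of the norms assigns to group $g$. In particular, for $\mathsf{Sym}$,
$$\Lambda_g=\frac{\sigma_g^2}{\sum_h\sigma_h\min(\sigma_h,\sigma_g)}. \tag{4.1}$$

As in Aznag et al. (2025), we describe the accuracy of the confidence bounds by non-increasing widths $\mathsf w_g:\{1,2,\ldots\}\to[0,\infty]$ and the event
$$\mathcal A=\{\sigma_g\le U_g(j)\le\sigma_g(1+\mathsf w_g(j))\ \text{ for all }g\in[G],\ j\in[T]\}.$$

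**Definition 4.2 (Effective budget).** Let $\psi_g(j)=j/(1+\mathsf w_g(j))^2$ for $j\ge1$, and $\psi_g(j)=0$ for $j\le0$. For real $u$, let
$$\Psi(u)=\min\Big\{\sum_g\psi_g(n_g-1):\ \boldsymbol n\in\mathbb Z_{\ge0}^G,\ \sum_gn_g\ge u\Big\}.$$

The function $\Psi$ is non-decreasing. If the widths tend to zero, then $\Psi(u)/u\to1$ as $u\to\infty$.

### 4.2. Main upper bounds

Our first theorem is deterministic. It holds even when the confidence bounds are wrong.

**Theorem 4.1 (Cost of the shared runs).** *For every monotone UCB-procedure, every realization of the streams, and every $t\ge1$,*
$$\sum_gN_{g,t}\le S^*_{\mathcal F}(G)\,t+G.$$
*The factor cannot be lowered: if $U_g\equiv\sigma_g$, then $\sum_gN_{g,t}\ge S_{\mathcal F}(\boldsymbol\sigma)(t-G)$.*

**Theorem 4.2 (Size of the envelope).** *Let $L=\sqrt{\log2\cdot\log G}$ and $\kappa=3-2\sqrt2$. There is an absolute constant $C$ such that, for all $G\ge2$,*
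$$\frac L{\sqrt{2\pi}}\le S^*_{\mathsf{Lp}}(G)\le\min\Big\{\frac L{\sqrt{2\pi}}+C,\ \frac L2+1\Big\}, \tag{4.2}$$
$$\kappa\log G\le S^*_{\mathsf{Sym}}(G)\le\kappa\log G+\tfrac32. \tag{4.3}$$

Hence a budget of $T\ge S^*_{\mathsf{Lp}}(G)t+G$ buys one data set that contains, for every $p$, the entire data set of Variance-UCB with budget $t$. Since $R_p$ is non-increasing in each count, any upper bound on the loss of those runs holds for this data set too.

Monotonicity cannot be dropped from Theorem 4.1. Let $U_g(j)=\infty$ for $j\ne g$, and let $\log U_g(g)$ be a smooth, strictly concave function of $\log g$ with slopes in $(1/2,1)$. Each group then uniquely maximizes $U_g(g)^{2p/(p+1)}/g$ for some $p$, and takes all but $O(G^2)$ samples of that run. For large $t$, the runs use about $Gt$ observations.

We next compare with the optimum at the same budget $T$.

**Theorem 4.3 (Simultaneous regret bound).** *For any instance, monotone UCB-procedure and widths, Envelope-UCB satisfies*
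$$\mathrm{Ratio}_{\mathcal F,T}\le\mathbb E\sup_{\|\cdot\|}\rho(\boldsymbol n_T/T)\le\frac T{\Psi\big(\Psi(T)/S_{\mathcal F}(\boldsymbol\sigma)-1\big)}+T\,\mathbb P(\mathcal A^{\mathsf c}).$$

When $\Psi(u)/u\to1$, the first term tends to $S_{\mathcal F}(\boldsymbol\sigma)$. The policy thus pays for the envelope of the actual instance, which can be much smaller than the worst case.

### 4.3. Lower bounds

A policy can have a small ratio without containing every optimal data set. The next theorem shows that this freedom saves less than a factor of two.

**Theorem 4.4 (Instance-wise lower bound).** *For every $\boldsymbol\sigma$,*
$$\tfrac12S_{\mathcal F}(\boldsymbol\sigma)+\tfrac14\le\Gamma_{\mathcal F}(\boldsymbol\sigma)\le S_{\mathcal F}(\boldsymbol\sigma).$$

For $p$-norms, this factor is sharp on individual instances, but the gap between the worst cases is much smaller.

**Proposition 4.1.** *(a) The supremum of $S_{\mathsf{Lp}}(\boldsymbol\sigma)/\Gamma_{\mathsf{Lp}}(\boldsymbol\sigma)$ over all $G$ and $\boldsymbol\sigma$ is $2$. (b) For all large $G$, some $\boldsymbol\sigma$ has $\Gamma_{\mathsf{Lp}}(\boldsymbol\sigma)\ge0.298\sqrt{\log G}$.*

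Finally, an *index policy* gives each group a score computed from that group's observations, and samples the group with the highest score. Ties are broken as in Section 3. The score may also depend on the group's label, on $G$ and on $T$. Every single run is an index policy, whatever its rule and confidence bounds.

**Theorem 4.5 (Index policies).** *Let $G\ge16$, and let $\mathcal H$ contain distributions with variances $1$, $G^{-1}$ and $G^{-2}$. For every $T$ and every index policy, some instance satisfies*
$$1+\max\{\mathrm{Regret}_{1,T},\mathrm{Regret}_{\infty,T}\}\ge G^{1/4}/64.$$

Proposition 4.1 and Theorem 4.5 are proved in Appendix C.

## 5. Instantiation for Gaussian and exponential feedback

Let $\hat s_{g,j}$ be the sample standard deviation of the first $j$ observations in the Gaussian case, and their sample mean in the exponential case. Set
$$c=150\log T,\qquad\eta_j=\sqrt{\frac{3\log T}{j-1}},\qquad U_g(j)=\min_{c\le i\le j}\frac{\hat s_{g,i}}{1-2\eta_i},$$
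where an empty minimum is $\infty$.

**Corollary 5.1.** *Let $S=S_{\mathcal F}(\boldsymbol\sigma)$ and $\varepsilon=\sqrt{cGS/T}$. If $\varepsilon<1/7$, then under Gaussian or exponential feedback, Envelope-UCB satisfies*
$$\mathrm{Ratio}_{\mathcal F,T}\le\frac S{1-7\varepsilon}+\frac{2G}T.$$

The proof is in Appendix B. The bound is non-asymptotic, and it depends on the variances only through $S$. By Theorem 4.2 and Proposition 4.1, the minimax ratio over all $p$-norms is therefore $\Theta(\sqrt{\log G})$ once $T/\log T$ exceeds a sufficiently large constant times $G\sqrt{\log G}$.

## 6. Proofs of Theorems 4.1–4.4

### 6.1. Thresholds

Fix $t\ge1$, and let $\tau^f$ be the index selected at step $t$ of run $f$. Each $I_g^f$ is non-increasing, so the selected indices are non-increasing in time. Hence
$$I^f_g(n^f_{g,t})\le\tau^f\le I^f_g(n^f_{g,t}-1), \tag{6.1}$$
where the right inequality applies when $n^f_{g,t}\ge1$.

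**Lemma 6.1 (Tracking).** *On $\mathcal A$, for all $f$, $g$ and $0\le t\le T$,*
$$n^f_{g,t}\ge\Psi(t)\lambda_g^f\qquad\text{and}\qquad\psi_g(n^f_{g,t}-1)\le t\lambda_g^f.$$

*Proof.* The case $t=0$ is trivial. Otherwise, write $n_g=n^f_{g,t}$ and $t'=\sum_hf(\sigma_h)/\tau^f$. The left inequality in (6.1) gives $n_g\ge t'\lambda_g^f$, and summing gives $t'\le t$.

We also have $\psi_g(n_g-1)\le t'\lambda_g^f$. This is trivial if the left side is zero. If not, it is a rearrangement of
$$\tau^f\le(1+\mathsf w_g(n_g-1))^2f(\sigma_g)/(n_g-1),$$
which follows from (6.1) and (2.1). Summing gives $\Psi(t)\le t'$. Both claims now follow from $\Psi(t)\le t'\le t$. ∎

### 6.2. Key argument: freezing the confidence bounds

Different runs stop at different points of a stream, so they see different confidence bounds. We construct one artificial vector of standard deviations whose envelope accounts for all of them.

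*Proof of Theorem 4.1.* As long as some index is infinite, all runs make the same choice. So if some $\tau^f$ is infinite, then $\sum_gN_{g,t}=t$. Assume from now on that all thresholds are finite. Then every count is at least $1$.

Drop the subscript $t$, and let $B=\{g:N_g\ge2\}$, which we may assume is nonempty. For $g\in B$, define
$$b_g^f=f^{-1}\big(\tau^f(N_g-1)\big),\qquad s_g=\inf_{f\in\mathcal F}b_g^f.$$
Each threshold has the form $\tau^f=f(U_h(j))/j\ge f(U_h(j)/j)$, for one of finitely many pairs $(h,j)$. Hence $s_g>0$. Applying (6.1) to a run with $n_g^f=N_g$ also gives $s_g\le U_g(N_g-1)$.

We claim that
$$f(s_g)\le\tau^fn_g^f\qquad\text{for all }f\in\mathcal F,\ g\in B.$$
If $n_g^f=N_g$, this follows from $s_g\le b_g^f$. If $n_g^f<N_g$, monotonicity gives $s_g\le U_g(N_g-1)\le U_g(n_g^f)$, and the claim follows from the left inequality in (6.1).

Summing the claim gives $\sum_{h\in B}f(s_h)\le\tau^ft$. For the vector $\boldsymbol s=(s_g)_{g\in B}$ and every $f$, we obtain from (2.1) that
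$$t\Lambda_g(\boldsymbol s)\ge\frac{f(s_g)}{\tau^f}\ge\Big(\frac{s_g}{b_g^f}\Big)^2(N_g-1).$$
Taking the supremum over $f$ gives $N_g-1\le t\Lambda_g(\boldsymbol s)$. Therefore $\sum_gN_g\le tS_{\mathcal F}(\boldsymbol s)+G$.

For the last statement, apply Lemma 6.1 with $T\ge t$ and zero widths, for which $\Psi(t)\ge t-G$. ∎

### 6.3. Proof of Theorem 4.2

For $\mathsf{Lp}$, put $\theta=p/(p+1)\in[1/2,1]$ and $v_g=\sigma_g^2$. The allocations are $\lambda_g(\theta)=v_g^\theta/Z(\theta)$, where $Z(\theta)=\sum_hv_h^\theta$.

**The explicit upper bound in (4.2).** Let $m(\theta)$ and $V(\theta)$ be the mean and variance of $\log v_g$ under $\boldsymbol\lambda(\theta)$. Then $\lambda_g'=\lambda_g(\log v_g-m)$, so $\sum_g|\lambda_g'|\le\sqrt V$. The entropy of $\boldsymbol\lambda(\theta)$ lies in $[0,\log G]$ and has derivative $-\theta V$. Hence $\int_{1/2}^1\theta V\,d\theta\le\log G$.

Since $2\Lambda_g\le\lambda_g(1/2)+\lambda_g(1)+\int_{1/2}^1|\lambda_g'|$, the Cauchy–Schwarz inequality gives
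$$S\le1+\frac12\int_{1/2}^1\sqrt V\,d\theta\le1+\frac12\Big(\log G\int_{1/2}^1\frac{d\theta}\theta\Big)^{1/2}=1+\frac L2.$$

**The sharp upper bound in (4.2).** Let $k=\log_2G$. By the explicit bound, we may assume $k\ge100$. Let $B=\{g:\Lambda_g\ge1/G\}$ and $S_B=\sum_{g\in B}\Lambda_g$. Then $S_B>0$ and $S\le S_B+1$.

For $g\in B$, choose $\theta_g$ with $\lambda_g(\theta_g)=\Lambda_g$. For $g,h\in B$, set
$$u_g=\log\frac1{\theta_g}\in[0,\log2],\qquad\ell_g=\log\frac1{\Lambda_g}\in[0,\log G],\qquad d_{gh}=\log\frac{\Lambda_g}{\lambda_g(\theta_h)}\ge0.$$
The identity $\lambda_g(\theta_h)/\lambda_h(\theta_h)=(v_g/v_h)^{\theta_h}$ says that $(\ell_h-\ell_g-d_{gh})/\theta_h=\log(v_g/v_h)$. Adding the same identity with $g$ and $h$ exchanged gives
$$\frac{d_{gh}}{\theta_h}+\frac{d_{hg}}{\theta_g}=\Big(\frac1{\theta_h}-\frac1{\theta_g}\Big)(\ell_h-\ell_g).$$
Write $\Delta u=u_h-u_g$, and similarly for other differences. The last display implies that $\Delta u\,\Delta\ell\ge0$ and
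$$d_{gh}+d_{hg}\le(e^{|\Delta u|}-1)|\Delta\ell|\le(1+|\Delta u|)\,\Delta u\,\Delta\ell.$$

Place group $g$ at the point $y_g=\frac12(\sqrt k\,u_g+\ell_g/\sqrt k)\in[0,L]$. We have $\Delta u\,\Delta\ell\le(\Delta y)^2$ and $|\Delta u|\le2|\Delta y|/\sqrt k$, so
$$\tfrac12(d_{gh}+d_{hg})\le\tfrac12(\Delta y)^2+|\Delta y|^3/\sqrt k.$$
Let $\nu=\sum_{g\in B}\Lambda_g\delta_{y_g}$. Each $\boldsymbol\lambda(\theta_h)$ has total mass one. Symmetrizing in $g,h$ and applying the AM–GM inequality, we get
$$S_B\ge\sum_{g,h\in B}\Lambda_h\Lambda_ge^{-d_{gh}}\ge\iint\exp\Big(-\frac{(y-y')^2}2-\frac{|y-y'|^3}{\sqrt k}\Big)\nu(dy)\,\nu(dy'). \tag{6.2}$$

Consider the positive semidefinite form $\mathcal E(\mu,\mu')=\iint e^{-(y-y')^2/2}\mu(dy)\mu'(dy')$. Since $|y|^3e^{-y^2/4}\le3.3$,
$$e^{-y^2/2-|y|^3/\sqrt k}\ge e^{-y^2/2}-3.3\,e^{-y^2/4}/\sqrt k.$$
The Fourier transform of $e^{-y^2/4}$ is at most $\sqrt2$ times that of $e^{-y^2/2}$. The same comparison therefore holds between their quadratic forms, and (6.2) yields
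$$S_B\ge(1-5/\sqrt k)\,\mathcal E(\nu,\nu). \tag{6.3}$$

To bound $\mathcal E(\nu,\nu)$ from below, let $\mu=(2\pi)^{-1/2}\mathrm{Leb}_{[0,L]}+\frac12\delta_0+\frac12\delta_L$. The standard normal tail at $y\ge0$ is at most $\frac12e^{-y^2/2}$. Hence $\mathcal E(\delta_y,\mu)\ge1$ for all $y\in[0,L]$, and so $\mathcal E(\nu,\mu)\ge S_B$.

In $\mathcal E(\mu,\mu)$, the continuous part contributes at most $L/\sqrt{2\pi}$, the cross terms at most $1$, and the atoms at most $1$. By Cauchy–Schwarz, $\mathcal E(\nu,\nu)\ge S_B^2/(L/\sqrt{2\pi}+2)$. Using (6.3) and $L=\sqrt k\log2$,
$$S\le1+\frac{L/\sqrt{2\pi}+2}{1-5/\sqrt k}=\frac L{\sqrt{2\pi}}+O(1).$$

**The lower bound in (4.2).** Take $v_g=\exp(-kg^{1/k})$, where $k=\log_2G\ge1$. Writing $k!$ for the Gamma function at $k+1$,
$$Z(\theta)\le\int_0^\infty e^{-\theta kz^{1/k}}dz=\frac{k!}{(\theta k)^k}.$$
Choose $\theta=g^{-1/k}\in[1/2,1]$. Stirling's inequality gives
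$$\Lambda_g\ge\frac{k^ke^{-k}}{g\,k!}\ge\frac{e^{-1/(12k)}}{g\sqrt{2\pi k}}.$$
Now $\sum_g1/g\ge k\log2+\frac12$, and $e^{-1/(12k)}(k\log2+\frac12)\ge k\log2$. Therefore $S\ge L/\sqrt{2\pi}$.

**The upper bound in (4.3).** Define
$$F(z)=\sum_h\sigma_h\min(\sigma_h,z),\qquad q(z)=\frac{z\sum_{h:\sigma_h>z}\sigma_h}{F(z)}\in[0,1].$$
The function $q$ equals $1$ below $\sigma_{\min}$ and $0$ from $\sigma_{\max}$ on. By (4.1), each group $g$ contributes a downward jump of size $\Lambda_g$ at $z=\sigma_g$. Between jumps, $zq'=q(1-q)$. Hence
$$S=1+\int_0^{\sigma_{\max}}q(1-q)\frac{dz}z.$$
Substitute $\omega=\log(F(z)/z^2)$. Then $d\omega=-(2-q)\,dz/z$ and $\omega(\sigma_{\max})\ge0$. Also,
$$1-q=\frac{\sum_{h:\sigma_h\le z}\sigma_h^2}{F(z)}\le Ge^{-\omega}.$$
The maximum of $q(1-q)/(2-q)$ on $[0,1]$ is $\kappa$, and this expression is also at most $1-q$. Thus
$$S\le1+\int_0^\infty\min(\kappa,Ge^{-\omega})\,d\omega=1+\kappa+\kappa\log\frac G\kappa\le\kappa\log G+\frac32.$$

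**The lower bound in (4.3).** Take $\sigma_g=g^{-a}$ with $a=1/\sqrt2$. Comparing sums with integrals in (4.1),
$$\frac1{\Lambda_g}=\sum_{h\le g}\Big(\frac gh\Big)^a+\sum_{h>g}\Big(\frac gh\Big)^{2a}\le\frac g{1-a}+\frac g{2a-1}=\frac g\kappa.$$
Summing $\Lambda_g\ge\kappa/g$ completes the proof. ∎

### 6.4. Proof of Theorem 4.3

Let $t$ be the round in which the last observation is drawn. Then $t\le T$ and $N_{g,t-1}\le n_{g,T}\le N_{g,t}$. On $\mathcal A$, Lemma 6.1 and the monotonicity of $\psi_g$ give
$$\Psi(T)\le\sum_g\psi_g(N_{g,t}-1)\le tS.$$
The other half of Lemma 6.1 then gives
$$n_{g,T}\ge\Psi(t-1)\Lambda_g\ge\Psi(\Psi(T)/S-1)\Lambda_g.$$
By (2.2), every norm satisfies $\rho(\boldsymbol n_T/T)\le T/\Psi(\Psi(T)/S-1)$ on $\mathcal A$.

On every sample path, the first $G$ rounds sample each group once. So (2.2) gives $\rho(\boldsymbol n_T/T)\le T$ on $\mathcal A^{\mathsf c}$. Taking expectations finishes the proof. ∎

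### 6.5. Proof of Theorem 4.4

The upper bound follows from (2.2) with $\boldsymbol x=\boldsymbol\Lambda/S$. The lower bound uses the fact that the optimal allocations are ordered by likelihood ratio.

**Reduction to densities.** Sort the groups so that $\sigma_1\le\dots\le\sigma_G$. We can choose rules $f_g\in\mathcal F$ with $\lambda_g^{f_g}=\Lambda_g$, such that $f_h/f_g$ is non-decreasing whenever $g\le h$. For $\mathsf{Sym}$, take $z=\sigma_g$. For $\mathsf{Lp}$, take the largest maximizer of $\theta\log v_g-\log Z(\theta)$, which is non-decreasing in $v_g$.

Fix a positive $\boldsymbol x\in\Delta_G$, and let $\gamma=\max_h\sum_g(\lambda_g^{f_h})^2/x_g$. By Lemma 2.1, it suffices to prove that $S\le2\gamma-\frac12$.

Cut $[0,\gamma]$ into consecutive intervals $J_g$ of length $\gamma x_g$. Let $\phi_h$ equal $\lambda_g^{f_h}/(\gamma x_g)$ on $J_g$. Then $\int\phi_h=1$ and $\int\phi_h^2\le1$, and $\phi_h/\phi_g$ is non-decreasing for $g\le h$. Let $\phi$ equal $\phi_g$ on $J_g$, so that $\int\phi=S$.

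**Two auxiliary functions.** For $y\in J_g\cap(0,\gamma)$, define
$$a(y)=\max_{h\le g}\frac{(\int_y^\gamma\phi_h)^2}{\int_y^\gamma\phi_h^2},\qquad b(y)=\max_{h\ge g}\frac{(\int_0^y\phi_h)^2}{\int_0^y\phi_h^2}.$$
Taking $h=g$ in both maxima and applying Cauchy–Schwarz gives $a+b\ge1$. At the endpoints,
$$a(0^+)\ge1,\qquad b(\gamma^-)\ge1,\qquad a(\gamma^-)=b(0^+)=0.$$
Both functions are piecewise rational, with finitely many pieces. The index set in $a$ grows with $y$, so $a$ can only jump upward. Likewise, $b$ can only jump downward.

Outside finitely many points, differentiating at maximizers $h\le g$ for $a$ and $h'\ge g$ for $b$ gives
$$a'=\xi^2-2\xi,\quad\xi=\frac{a\,\phi_h(y)}{\int_y^\gamma\phi_h},\qquad\qquad b'=2\eta-\eta^2,\quad\eta=\frac{b\,\phi_{h'}(y)}{\int_0^y\phi_{h'}}.$$
The likelihood ratio ordering implies that $a/\xi\le\int_y^\gamma\phi_g/\phi_g(y)$ and $b/\eta\le\int_0^y\phi_g/\phi_g(y)$. Adding these,
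$$a/\xi+b/\eta\le1/\phi. \tag{6.4}$$

**A potential function.** Put
$$\bar a=\min(a,1),\quad\bar b=\min(b,1),\quad m=\bar a+\bar b\in[1,2],\quad\zeta=(\bar a\xi+\bar b\eta)/m.$$
By (6.4) and Jensen's inequality, $\phi\le\zeta/m$. Let $Q(u)=\frac12\int_0^u\min(s,1)\,ds$ and $\Phi=Q(a)-Q(b)$. By Jensen's inequality again,
$$\Phi'=\tfrac12\big[\bar a(\xi^2-2\xi)+\bar b(\eta^2-2\eta)\big]\ge\tfrac m2(\zeta^2-2\zeta).$$
Therefore
$$2+\Phi'-\phi\ge\tfrac m2\zeta^2-(m+1/m)\zeta+2\ge0.$$
The last step holds because the discriminant $(m+1/m)^2-4m$ is convex in $m$ and is nonpositive at $m=1$ and $m=2$.

The function $\Phi$ only jumps upward, so
$$\int_0^\gamma\Phi'\le\Phi(\gamma^-)-\Phi(0^+)\le-2Q(1)=-\tfrac12.$$
Integrating $\phi\le2+\Phi'$ gives $S\le2\gamma-\frac12$. ∎

## 7. Conclusion

An analyst can postpone the choice of $p$ until the data have been collected. Doing so multiplies the budget by about $0.33\sqrt{\log G}$ in the worst case, and the factor is the same whether the variances are known or learned. Allowing every symmetric norm raises it to about $0.17\log G$.

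These leading constants are exact for the cost of containing every run. For the weaker goal of a small ratio, we have determined the growth in $G$ but not the worst-case constant. It lies between $0.298$ and $0.333$ for $p$-norms, and between $0.085$ and $0.172$ for symmetric norms.

## Appendix A. Proof of Lemma 2.1

**(a)** The objective diverges at the boundary of $\Delta_G$, so a positive minimizer $\boldsymbol\lambda$ exists. The upper bound in (2.2) follows from monotonicity of the norm.

Let $\boldsymbol y=\boldsymbol\sigma^2/\boldsymbol\lambda$ and $\boldsymbol\alpha=\boldsymbol\lambda^2/\boldsymbol\sigma^2$. The point $\boldsymbol y$ minimizes $\sum_g\sigma_g^2/z_g$ over the convex set $\mathcal C=\{\boldsymbol z>\boldsymbol0:\|\boldsymbol z\|\le\|\boldsymbol y\|\}$. Otherwise, normalizing $\boldsymbol\sigma^2/\boldsymbol z$ would give a better allocation. First-order optimality yields
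$$\langle\boldsymbol\alpha,\boldsymbol z\rangle\le\langle\boldsymbol\alpha,\boldsymbol y\rangle=1\qquad\text{for all }\boldsymbol z\in\mathcal C.$$
Taking $\boldsymbol z=\boldsymbol\sigma^2/(\rho(\boldsymbol x)\boldsymbol x)$ gives the lower bound in (2.2). That bound exceeds $1$ unless $\boldsymbol x=\boldsymbol\lambda$, which proves uniqueness.

Next, take $\boldsymbol z$ to be $\boldsymbol y$ with two coordinates exchanged. This gives $(\alpha_g-\alpha_h)(y_g-y_h)\ge0$. Since $\sigma_g^2=\alpha_gy_g^2$, both $\alpha_g$ and $y_g$ are non-decreasing functions of $\sigma_g$. It follows that $\lambda_h/\lambda_g\ge\min(r,r^2)$ for $r=\sigma_h/\sigma_g$. Summing over $h$ gives
$$\lambda_g\le\frac{\sigma_g^2}{\sum_h\sigma_h\min(\sigma_h,\sigma_g)},$$
as required.

**(b)** Let $\boldsymbol\lambda=\boldsymbol\lambda^f$, and define $\boldsymbol y$ and $\boldsymbol\alpha$ as above. By (2.1), both are non-decreasing functions of $\sigma_g$. Consider the symmetric norm $\|\boldsymbol z\|=\max_\varsigma\sum_g\alpha_{\varsigma(g)}|z_g|$, where $\varsigma$ ranges over permutations. The rearrangement inequality gives $\|\boldsymbol y\|=1$. Every $\boldsymbol x\in\Delta_G$ satisfies $\|\boldsymbol\sigma^2/\boldsymbol x\|\ge\sum_g\lambda_g^2/x_g\ge1$, so $\boldsymbol\lambda$ is optimal. ∎

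## Appendix B. Proof of Corollary 5.1

Lemma 1 of Laurent and Massart (2000) states that, with probability at least $1-2e^{-x}$,
$$1-2\sqrt{x/d}\le\chi_d^2/d\le1+2\sqrt{x/d}+2x/d.$$
In the Gaussian case, $\hat s_{g,j}^2/\sigma_g^2\sim\chi^2_{j-1}/(j-1)$. In the exponential case, $\hat s_{g,j}/\sigma_g\sim\chi^2_{2j}/(2j)$. Take $x=3\log T$ and apply a union bound. In either case, with probability at least $1-2G/T^2$,
$$1-2\eta_j\le\hat s_{g,j}/\sigma_g\le1+2\eta_j+2\eta_j^2\qquad\text{for all }g\text{ and }c\le j\le T.$$
For $j\ge c>100$, we have $\eta_j\le\frac17\sqrt{c/j}\le\frac17$. The display then gives $1\le U_g(j)/\sigma_g\le1+6\eta_j$. So $T\,\mathbb P(\mathcal A^{\mathsf c})\le2G/T$ for the widths $\mathsf w_g(j)=\sqrt{c/j}$ when $j\ge c$, and $\mathsf w_g(j)=\infty$ otherwise.

These widths satisfy $\psi_g(j)\ge j-2\sqrt{cj}$ for $j\ge0$, and hence $\psi_g(n-1)\ge n-3\sqrt{cn}$ for $n\ge0$. The function $(u-3\sqrt{cGu})_+$ is non-decreasing, so Cauchy–Schwarz gives $\Psi(u)\ge u-3\sqrt{cGu}$ for all $u\ge0$.

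Since $S\ge1$ and $S/T\le\varepsilon$, we get $\Psi(T)/S-1\ge(1-4\varepsilon)T/S$. Applying the bound on $\Psi$ once more,
$$\Psi(\Psi(T)/S-1)\ge(1-4\varepsilon)T/S-3\sqrt{cGT/S}=(1-7\varepsilon)T/S.$$
Theorem 4.3 completes the proof. ∎

## Appendix C. Remaining lower bounds

In this appendix, a *level* is a set of groups with equal variance.

### C.1. Proof of Proposition 4.1(a)

Fix $q\in(0,1)$ and integers $K>J\ge1$. For $i\in[K]$, let level $i$ contain $m_i=\lceil\exp(M^i)\rceil$ groups with standard deviation $q^{-i}/m_i$, where $M$ is large. Write $2p/(p+1)=1+\epsilon$. The optimal share $P(i)$ of level $i$ is proportional to $q^{-i(1+\epsilon)}m_i^{-\epsilon}$.

Let $P_j$ be the distribution with $P_j(i)\propto q^{-i}\mathbf 1_{i\le j}$. Take any sequence of pairs $(M,\epsilon)$ with $M\to\infty$, and pass to a subsequence along which every $\epsilon M^i$ converges in $[0,\infty]$. There are two cases.

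- If $\epsilon M^2\to\infty$, then $P\to P_1$.
- Otherwise $p\to1$, and $(m_i^{-\epsilon})_i$ converges to a vector of the form $(1,\dots,1,z,0,\dots,0)$. Then $P$ converges to a mixture of the $P_j$.

The choice $\epsilon=M^{-j-1/2}$ gives the limit $P_j$. Hence
$$\liminf_{M\to\infty}S_{\mathsf{Lp}}\ge\sum_jP_j(j)\ge K(1-q).$$

The numbers $\gamma_j=\sum_iP_j(i)^2=\frac{1-q}{1+q}\cdot\frac{1+q^j}{1-q^j}$ decrease from $\gamma_1=1$. Put $X_i=1$ for $i\le J$ and $X_i=\gamma_J$ for $i>J$, and let $X=\sum_iX_i$. Then $\sum_iP_j(i)^2/X_i\le1$ for all $j$. By convexity, the same holds for mixtures of the $P_j$.

Give level $i$ the share $X_i/X$, divided equally among its groups. By Lemma 2.1(c),
$$\rho_p=X\,\big\|\big(P(i)^{1+1/p}/X_i\big)_i\big\|_p.$$
In the first case above, $\rho_p\le X\max_iP(i)/X_i\to X$. In the second case, $p\to1$ and $\limsup\rho_p\le X$. Thus
$$\limsup_{M\to\infty}\Gamma_{\mathsf{Lp}}\le X\le J+K\gamma_J.$$
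Letting $K\to\infty$ and then $J\to\infty$ shows that $\sup S_{\mathsf{Lp}}/\Gamma_{\mathsf{Lp}}\ge1+q$. Now let $q\to1$, and use Theorem 4.4 for the reverse inequality. ∎

### C.2. Proof of Proposition 4.1(b)

For a large integer $J$, set
$$\delta=\frac{\log2}J,\qquad M=\lceil e^{5/\delta}\rceil,\qquad k=\frac{\log M}\delta,$$
so that $k\delta^2\to5$. For $j=0,\dots,J$, let level $j$ contain $M^j$ groups with variance $\exp(-ke^{j\delta})$. Define $p_j\in[1,\infty]$ by $p_j/(p_j+1)=e^{-j\delta}$.

Under the optimal allocation for $p_j$, the share of level $j+i$ divided by the share of level $j$ is
$$\exp\big(-k(e^{i\delta}-1-i\delta)\big).$$
This tends to $e^{-5i^2/2}$. It is at most $e^{-5i^2/4}$, because $|i\delta|\le\log2$ and $k\delta^2\ge5$. By dominated convergence, the share $P_j$ of level $j$ under this allocation satisfies $P_j\ge1/\vartheta-o(1)$ uniformly in $j$, where
$$\vartheta=\sum_{i\in\mathbb Z}e^{-5i^2/2}=1.16426\ldots$$

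Suppose that $\boldsymbol x$ gives level $j$ the total share $X_j$. Lemma 2.1(c) and convexity give $\rho_{p_j}(\boldsymbol x)\ge P_j^{1+1/p_j}/X_j$, and $1+1/p_j=2^{j/J}$. Multiplying by $X_j$ and summing, we obtain
$$\Gamma_{\mathsf{Lp}}\ge\sum_jP_j^{2^{j/J}}\ge(1-o(1))\,J\int_0^1\vartheta^{-2^u}du\ge(1-o(1))\,J\,\vartheta^{-1/\log2}.$$
The last step is Jensen's inequality.

The logarithm of the number of groups is $(1+o(1))\,5J^2/\log2$. Given $G$, take the largest $J$ that fits, and give the remaining groups variances so small that each $P_j$ changes by $o(1)$. Then $J\sim\sqrt{\log2\cdot\log G/5}$. Finally,
$$\sqrt{(\log2)/5}\;\vartheta^{-1/\log2}=0.2989\ldots>0.298.\qquad∎$$

### C.3. Proof of Theorem 4.5

Fix distributions in $\mathcal H$ with variances $1$, $G^{-1}$ and $G^{-2}$, and call them high, middle and low. Let $m=\lfloor G^{1/4}\rfloor$ and $m'=\lfloor G^{3/4}\rfloor$. We use two types of instance.

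- Type A has one high group and $G-1$ middle groups. Its optimal loss for $p=\infty$ is at most $2/T$.
- Type B has $m$ high groups and $m'$ middle groups, and the others are low. Its optimal loss for $p=1$ is at most $(m+m'/\sqrt G+1)^2/T\le9\sqrt G/T$.

Let $\gamma$ be the largest value of $1+\max\{\mathrm{Regret}_{1,T},\mathrm{Regret}_{\infty,T}\}$ over these finitely many instances. We may assume that $\gamma$ is finite, so all counts are positive almost surely.

Draw a uniformly random ordered pair of distinct labels $(g,h)$. Draw a uniformly random instance of each type in which $g$ is high and $h$ is middle. Use the same streams for $g$ and $h$ in both instances.

Whenever an index policy selects one of these two groups, its choice between them depends only on their streams and counts. So the two final pairs of counts lie on the same non-decreasing lattice path. Consequently, $n_g^B\ge n_g^A$ or $n_h^A\ge n_h^B$, and
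$$1\le\sqrt{n_g^B/n_g^A}+\sqrt{n_h^A/n_h^B}.$$
Taking expectations and applying Cauchy–Schwarz,
$$1\le\sqrt{\mathbb E[n_g^B]\,\mathbb E[1/n_g^A]}+\sqrt{\mathbb E[n_h^A]\,\mathbb E[1/n_h^B]}. \tag{C.1}$$

Given either instance, $g$ is uniform among its high groups and $h$ is uniform among its middle groups. The budget constraint therefore gives
$$\mathbb E[n_g^B]\le T/m\le2TG^{-1/4},\qquad\mathbb E[n_h^A]\le T/(G-1)\le2T/G.$$
The definition of $\gamma$ gives
$$\mathbb E[1/n_g^A]\le\frac{2\gamma}T,\qquad\mathbb E[1/n_h^B]\le\frac G{m'}\cdot\frac{9\gamma\sqrt G}T\le\frac{18\gamma G^{3/4}}T.$$
Substituting these four bounds into (C.1) gives $1\le8\sqrt{\gamma G^{-1/4}}$, that is, $\gamma\ge G^{1/4}/64$. ∎
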